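# Quadratic convergence of the projective error rule: A direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective error rule of Tawarmalani and Sahinidis refines a polygonal outer-approximation of a convex function by projecting a vertex onto the graph and drawing there the supporting line perpendicular to the direction of projection. Consider a continuous convex function on a compact interval whose end tangents meet with outer angle $\theta\in(0,\pi)$, the two tangent segments having total length $L$. Tawarmalani and Sahinidis showed that at most $\max\{0,\lceil\sqrt{L\theta/\epsilon}-2\rceil\}$ added lines bring the projective error down to $\epsilon$.

We prove this theorem without induction, from one inequality between pairs of lines and one application of the Cauchy–Schwarz inequality. The argument allows the vertices to be treated in any order, and it replaces $\theta$ by the smaller quantity $2\sin(\theta/2)$.

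## 1. Introduction

Linear relaxations of nonlinear programs are often built by replacing each univariate convex function with a few of its supporting lines. Every line becomes a constraint, so one wants to know how many lines a given accuracy requires. The sandwich algorithm generates the lines one at a time, and its error is known to decrease quadratically under several rules for placing the next line [7, 5, 9].

In their study of global optimization of mixed-integer nonlinear programs, Tawarmalani and Sahinidis introduced the projective error rule. Their main convergence result [10, Theorem 3] is an explicit bound on the number of lines that this rule adds. They prove it by an induction that follows the lengths and angles of the triangles created by successive subdivisions. Packing arguments give the order of convergence of related methods in any dimension [8, 2, 1], but not this explicit bound.

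In this paper, we obtain the bound without following the subdivisions. We attach two numbers to each line, a slope and an abscissa, so that for neighboring lines the difference of the slopes times the difference of the abscissae exceeds the tolerance. Both sets of differences telescope, and the theorem follows.

Section 2 describes the algorithm. Section 3 contains the proof and compares it with earlier arguments. Apart from the Cauchy–Schwarz inequality, we use only the basic properties of the distance to a closed convex set.

## 2. The projective error rule

Let $\phi:[x^l,x^u]\to\mathbb R$ be continuous and convex, with graph $G$ and epigraph $K$. Let $R$ and $S$ be the left and right ends of $G$, and assume that the tangents at these points meet at $O$. Put

$$
\theta=\pi-\angle ROS,\qquad L=\|R-O\|+\|S-O\|.
$$

An affine function needs no approximation, so we take $ROS$ to be a nondegenerate triangle and $0<\theta<\pi$.

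A supporting line of $K$ with contact point $A_i\in G$ and outer unit normal $u_i$ gives the inequality

$$
u_i\cdot(X-A_i)\le 0, \tag{1}
$$

valid for all $X\in K$. Finitely many such inequalities, including those of the two tangents, define a polyhedron. The part of its boundary between $R$ and $S$ is the *outer-approximation* $\Gamma$. It is a polygonal line in the triangle $ROS$, on or below $G$. Its *projective error* is $\max_{X\in\Gamma}\operatorname{dist}(X,G)$.

The following standard facts serve only to show that the algorithm is well defined and stops with the required accuracy.

**Lemma 1.** *Each $V\in\Gamma$ has a unique closest point $A$ in $G$, and $(V-A)\cdot(X-A)\le0$ for all $X\in K$. The projective error is attained at a vertex of $\Gamma$.*

*Proof.* By continuity of $\phi$, every segment from $V$ to a point of $K$ meets $G$. The closest point of $G$ is therefore the projection of $V$ onto the closed convex set $K$, which is unique and satisfies the stated inequality. In particular, $\operatorname{dist}(\cdot,G)$ agrees on $\Gamma$ with the convex function $\operatorname{dist}(\cdot,K)$, whose maximum over an edge is attained at an end. □

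**Algorithm Project** (tolerance $\epsilon>0$)

**Step 0.** Take the tangents at $A_{-1}=R$ and $A_0=S$ as lines $-1$ and $0$. Set $j=1$.

**Step 1.** If all vertices of the current outer-approximation are within $\epsilon$ of $G$, stop. Otherwise, select a vertex $V_j$ that is not.

**Step 2.** Let $A_j$ be the point of $G$ closest to $V_j$. Add as line $j$ the line through $A_j$ with outer normal $u_j=(V_j-A_j)/\|V_j-A_j\|$. Increase $j$ by one and return to Step 1.

The algorithm of [10] subdivides the interval with the largest error. This amounts to selecting a vertex farthest from $G$ in Step 1.

*Remark 1.* Where $\phi$ is differentiable, Step 2 draws the tangent. At a kink, it draws the supporting line perpendicular to $V_j-A_j$, which is also the line used in [10] (see relation (3) there). An arbitrary supporting line would not do. For $\phi(x)=\max\{-2x,\,2x,\,3x-1\}$ on $[-1,2]$, the point of $G$ closest to $O=(1/5,-2/5)$ is the origin. The initial tangent $y=-2x$ supports $G$ there and could be redrawn forever.

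## 3. Convergence

### 3.1. The number of supporting lines

Define the nondecreasing function

$$
N(k)=\begin{cases}0, & k\le 4,\\[2pt] \lceil\sqrt k-2\rceil, & k>4.\end{cases}
$$

Theorem 3 of [10] is the bound $N(k)$ in the following statement.

**Theorem 1.** *Let $\phi$ be a continuous convex function on $[x^l,x^u]$ whose end tangents meet, with $L$ and $\theta\in(0,\pi)$ as above. For $\epsilon>0$, put*

$$
\kappa=\frac{2L\sin(\theta/2)}{\epsilon}\ \le\ k=\frac{L\theta}{\epsilon}.
$$

*Whichever vertices are selected, Algorithm Project adds at most $N(\kappa)\le N(k)$ lines to the two tangents and stops with projective error at most $\epsilon$.*

*Proof.* Suppose that $n\ge1$ lines have been added, and let $\delta=\min_{1\le j\le n}\|V_j-A_j\|$. Then $\delta>\epsilon$.

Choose orthonormal coordinates with origin $O$ in which $R$ and $S$ are positive multiples of $(-1,\tau)$ and $(1,\tau)$, where $\tau=\tan(\theta/2)$. The tangents have slopes $-\tau$ and $\tau$, and the abscissae of $R$ and $S$ differ by $L\cos(\theta/2)$. An added line cuts off a point of the triangle $ROS$ but neither $R$ nor $S$, so it cuts off $O$. It therefore passes above $O$ and meets both sides $OR$ and $OS$, so its slope lies strictly between $-\tau$ and $\tau$. Writing $s_i$ for the slope of line $i$, we have for all $n+2$ lines

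$$
(s_i,-1)=\lambda_iu_i,\qquad \lambda_i=\sqrt{1+s_i^2}\ge1 .
$$

Now move the contact point of each added line outward by $\delta$, leaving $R$ and $S$ in place. That is, put $Q_i=A_i+r_iu_i$, where $r_i=\delta$ for the added lines and $r_i=0$ for the two tangents. Let $q_i$ be the abscissa of $Q_i$.

Consider an added line $j$ and any earlier line $i$. Both $A_j$ and $V_j$ satisfy inequality (1) of line $i$. So does $Q_j$, which lies between them. Also, $A_i$ satisfies the inequality of line $j$. Hence

$$
\begin{aligned}
u_i\cdot(Q_i-Q_j)&=r_i+u_i\cdot(A_i-Q_j)\ \ge\ r_i,\\
u_j\cdot(Q_j-Q_i)&=\delta+u_j\cdot(A_j-A_i)-r_i\,u_j\cdot u_i\ \ge\ \delta-r_i .
\end{aligned}
$$

Both lower bounds are nonnegative, so they remain valid when $u_i$ and $u_j$ are stretched to $(s_i,-1)$ and $(s_j,-1)$. When we then add the two inequalities, the ordinates cancel:

$$
(s_j-s_i)(q_j-q_i)\ \ge\ \delta. \tag{2}
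$$

List the lines by increasing slope, and let $\Delta s$ and $\Delta q$ denote the increments across each of the $n+1$ pairs of neighbors. The two tangents come first and last, so every such pair contains an added line. By (2), both increments are positive and $\Delta s\,\Delta q\ge\delta$. The Cauchy–Schwarz inequality gives

$$
(n+1)^2\delta\le\Big(\sum\sqrt{\Delta s\,\Delta q}\Big)^2\le\Big(\sum\Delta s\Big)\Big(\sum\Delta q\Big)=2\tau\cdot L\cos\frac\theta2=2L\sin\frac\theta2. \tag{3}
$$

Since $\delta>\epsilon$, we obtain $2\le n+1<\sqrt\kappa$. Thus $\kappa>4$ and $n\le\lceil\sqrt\kappa-2\rceil$. The algorithm therefore stops after adding at most $N(\kappa)$ lines, and its error is then at most $\epsilon$ by Lemma 1. □

The next two remarks are not needed for the theorem.

*Remark 2.* If the one-sided derivatives $\phi'_+(x^l)$ and $\phi'_-(x^u)$ are finite, the proof can also be run in the original coordinates, with these derivatives in place of $-\tau$ and $\tau$. Only the values of the two telescoping sums change, and (3) becomes

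$$
(n+1)^2\delta\le (x^u-x^l)\big(\phi'_-(x^u)-\phi'_+(x^l)\big).
$$

The same product appears in Rote's bounds for the maximum error and chord rules [9], which concern the vertical error.

*Remark 3.* The right-hand side of (3) cannot be multiplied by an absolute constant smaller than one. Divide an arc of angle $\theta$, centered at the bottom of the unit circle, into $M=2^m\ge4$ equal parts. Form $G$ by replacing all parts except the first and last with their chords. Then $L=2\tan(\theta/2)$. Put $\alpha=\theta/(2M)$, take $\epsilon$ small, and always select a farthest vertex.

A vertex spanning $2,4,\dots,M$ parts projects onto the middle division point, at distance at least $\sec2\alpha-1$, and produces the tangent to the circle there. A vertex spanning one chord is at the smaller distance $\sec\alpha-\cos\alpha$. A vertex spanning one of the two end arcs is closer still. The algorithm thus draws the $M-1$ tangents at the division points and then the $M-2$ chords. At that stage $n+1=2M-2$ and $\delta=\sin\alpha\tan\alpha$, so

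$$
\frac{(n+1)^2\delta}{2L\sin(\theta/2)}\longrightarrow\Big(1-\frac1M\Big)^2\qquad\text{as }\theta\to0 .
$$

This limit is arbitrarily close to one for large $M$.

### 3.2. Relation to earlier works

*Inductive arguments.* The rule and the bound $N(k)$ are due to Tawarmalani and Sahinidis [10], and theirs is the only earlier proof of this bound known to us. (They refer to Tawarmalani's thesis for further analysis, which we have not consulted.) Their proof is an induction on $L\theta/\epsilon$, in the manner of Rote's analysis [9]. The base case uses an auxiliary inequality and the trigonometry of the triangle cut off. The inductive step sets up a maximization problem over the lengths and angles of the two new triangles, relaxes it to a second problem, and ends with an inequality for ceilings and the two-term Cauchy–Schwarz inequality.

From [9, 10] we keep the idea of comparing the error with a length times a change of direction, and of combining such products by Cauchy–Schwarz. Inequality (2) takes the place of the other steps. It holds for an added line and *any* earlier line, so there is no need to know which interval was subdivided or what the new triangles look like. Viewing a convex arc as a graph in suitable coordinates is also how plane figures are treated in [9].

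*Packing arguments.* Displacing boundary points along their normals goes back to Dudley [6] and to Bronshtein and Ivanov [4]. Kamenev developed the convergence theory of adaptive methods for convex bodies (see [8]). Closest to our setting, Ararat, Ulus and Umer [2] use a packing argument to analyze a method that projects a farthest vertex, in any dimension, and Alshahrani [1] extends their analysis to varying inner products. In the plane, the estimate of [2] is $(16\pi^2\rho+o(1))/n^2$ for a set of circumradius $\rho$, which does not yield $N(k)$.

The plan of showing that displaced contact points stay apart comes from this literature. Adding two supporting inequalities is the usual proof that subgradients are monotone. Summation over consecutive contacts is also used for best approximating polygons, for example in [3]. What we add is the displacement by exactly $\delta$ with $R$ and $S$ held fixed, together with the measurement of separation by the product (2). These choices let two exact telescoping sums replace a packing estimate.

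## 4. Conclusions

For a continuous convex function whose end tangents meet, the quadratic convergence of the projective error rule follows from the pairwise inequality (2) and a single summation. The proof recovers the bound of Tawarmalani and Sahinidis in full, requires neither differentiability nor a particular order of refinement, and improves $L\theta$ to $2L\sin(\theta/2)$.
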